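# The Learning Curve of a Single Index Model under an Arbitrary Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an efficient learner can fit a Single Index Model (SIM) when its Gaussian inputs have an arbitrary covariance with unknown eigenvectors. Published bounds either treat isotropic or spiked inputs, or use trace ratios and leave polynomial gaps. We determine the learning curve for every spectrum, every position of the index and every information exponent $k\ge3$, once the number $N$ of inputs exceeds the usual threshold for principal component analysis (PCA). With $n$ labels, the attainable squared correlation is the first level above $n^{-1/k}$ at which an explicit scalar recursion stalls. The recursion depends on which eigenvalues $N$ inputs can tell apart. A polynomial-time method reaches this level with polylogarithmically more data. With polylogarithmically less data, no estimator of low degree in the labels exceeds it by more than a constant factor, even with unlimited computation on the inputs.

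## 1 Introduction

In a Single Index Model, the label depends on $x\in\mathbb R^d$ only through one projection $\langle w^*,x\rangle$. The model is a standard test of feature learning, and its isotropic case is well understood. For information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples (Ben Arous et al., 2021), and the best correlational methods need about $d^{k/2}$ (Damian et al., 2023).

Real inputs are anisotropic. Braun, Minh and Imaizumi (2025) analyzed vanilla SGD under a general covariance $Q$ that the learner does not know, and sought an effective dimension to replace $d$. Their upper bound and their correlational statistical query (CSQ) lower bound differ polynomially. The lower bound also describes only targets of average alignment with $Q$. They suggest that estimating $Q$ may give better rates in some regimes. This leads to the question:

> *Given any covariance and any index, how much can an efficient learner achieve with $n$ labels, if it must learn the geometry of the inputs from $N$ samples?*

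We answer it, up to logarithmic factors in $n$ and $N$. Group the eigenvalues into clusters $B$ that $N$ inputs cannot resolve, and let $\mu_B$ be the share of the signal variance carried by $B$. Set
$$\Psi_N(s)=\min_{\text{groupings}}\ \sum_B\mu_B\min\Big(1,\frac{s\,\mu_B}{|B|}\Big).$$
The attainable squared correlation is the smallest $q\ge n^{-1/k}$ with $\Psi_N(nq^{k-1})\le q$.

The formula identifies the effective dimension at which learning starts. It shows that no single dimension describes what follows, because learning can stall on intermediate plateaus. It also gives the cost of not knowing $Q$, which can be polynomial even at condition number 2.

The main difficulty is the lower bound on a plateau. There the signal is easy to detect, so a second-moment argument for detection says nothing. The posterior of the eigenvectors given the inputs is also not Gaussian, which obstructs the usual cumulant method for estimation. We instead give the learner a sequence of shrinking hints, coupled to the label noise so that the detectable part of the signal cancels.

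### 1.1 Related work

**Single Index Model.** Damian et al. (2024) obtained matching upper and low-degree bounds for isotropic inputs. Ba et al. (2023) and Mousavi-Hosseini et al. (2023) showed that a covariance spike aligned with $w^*$ helps. Jones-McCormick et al. (2025) and Wang (2026) exploit such a spike by PCA, and Wang lists the optimal dependence on the spike and on the labeled–unlabeled split as open. Braun, Loureiro, Minh and Imaizumi (2025) study population dynamics for phase retrieval on power-law data. Azar and Nadler (2024) prove low-degree bounds for semi-supervised sparse classification. None of these works gives matching bounds for a general pair $(Q,w^*)$.

**Techniques.** Our recursion has the shape of state evolution for message passing (Richard and Montanari, 2014; Barbier et al., 2019). Our first stage is the partial-trace method of Hopkins et al. (2016) and Damian et al. (2024). Low-degree bounds for estimation are due to Schramm and Wein (2022). The hints are a form of stochastic localization (Eldan, 2013), and conditioning on an iteration before taking a second moment recalls Bolthausen (2019). Sample eigenvector overlaps were studied by Ledoit and Péché (2011) and Knowles and Yin (2017). We prove the version we need, for arbitrary spectra, by the method of Pastur and Shcherbina (2011).

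### 1.2 Notations

We write $\langle w,w'\rangle_Q=w^\top Qw'$ and $\|w\|_Q^2=\langle w,w\rangle_Q$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The monic Hermite polynomials are $H_j$. Constants $c,C$ may change from line to line and depend only on the link. We assume $N\ge8$.

## 2 Learning a SIM

**Model.** The inputs are i.i.d. $x\sim\mathcal N(0,Q)$ with $Q=\sum_j\lambda_je_je_j^\top\succ0$. We normalize $\|w^*\|_Q=1$, so that $z=\langle w^*,x\rangle$ is standard Gaussian. Labels satisfy
$$y\in[-1,1],\qquad \mathbb E[y\mid x]=f(z).$$
This covers noiseless labels $y=f(z)$ and binary labels $y\in\{\pm1\}$. There are $N$ inputs, of which $n\le N$ are labeled. Performance is measured by $m(w)=\langle w,w^*\rangle_Q/\|w\|_Q$.

The weights $\mu_j=\lambda_j\langle w^*,e_j\rangle^2$ sum to one, and $\mu_B=\sum_{j\in B}\mu_j$. We call $(\lambda_j,\mu_j)_{j\le d}$ the *profile*. It determines the instance up to a rotation. In both theorems, the learner may be tuned to the profile but does not know the rotation.

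**Learning method.** The method has $O(\log n)$ stages, each using fresh data. Stage $i$ is as follows.

- Compute sample covariances of unlabeled batches. Let $V_i$ be the span of the eigenvectors whose eigenvalues lie in a prescribed list of windows.
- Whiten the projection of $x$ on $V_i$, and call the result $\xi$.
- Average $y\,\psi(x)\,\xi\xi^\top$ over labeled samples. The eigenvector of largest absolute eigenvalue defines $\hat w_i\in V_i$.

For $i\ge1$ the weight is $\psi(x)=\langle\hat w_{i-1},x\rangle^{k-2}$. Stage 0 uses the partial-trace weight of Lemma 7.

## 3 Main Results

### 3.1 Notation and Assumptions

**Assumption 1.** For some $k\ge3$, $\mathbb E[f(z)H_j(z)]=0$ for $0\le j<k$, and $\beta:=\mathbb E[f(z)H_k(z)]\neq0$.

**Assumption 2.** Let $\mathrm{df}(\lambda)=\sum_j\min(1,\lambda_j/\lambda)$. Then $N\ge \mathrm{df}(\lambda_i)$ whenever $\mu_i>0$.

Assumption 2 always holds if $N\ge d$. For decaying spectra it allows $N\ll d$. We assume nothing about eigengaps or the condition number.

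For a set $B$ of indices, let $\delta(B)=\log(\max_B\lambda_j/\min_B\lambda_j)$. We call $B$ an *$N$-cluster* if
$$\delta(B)\le c_0\min\big(1,\sqrt{|B|/N}\big),$$
where $c_0\le\log 2$ is a small absolute constant fixed in Lemma 3. Singletons are clusters. Minimizing over partitions $\mathcal P$ of $\{1,\dots,d\}$ into $N$-clusters, define
$$\Psi_N(s)=\min_{\mathcal P}\sum_{B\in\mathcal P}\mu_B\min\Big(1,\frac{s\mu_B}{|B|}\Big),\qquad
q_*(n,N)=\min\big\{q\ge n^{-1/k}:\Psi_N(nq^{k-1})\le q\big\}.$$
Since $\Psi_N$ is continuous and at most 1, $q_*$ exists and is at most 1.

### 3.2 Upper-bound on the required sample complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $q_*=q_*(n,N)>n^{-1/k}$, and fix $\epsilon>0$. There are $L\le C_\epsilon(\log N)^C$ and windows, depending only on the profile and on $n,N,k,\epsilon$, such that the following holds. Given $Ln$ labeled and $LN$ unlabeled samples, the method of Section 2 runs in polynomial time and returns $\hat w$ with*
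$$m(\hat w)^2\ge(1-\epsilon)\,q_*$$
*with probability at least $1-1/\log N$.*

**Remark 1.** When the law of $y$ depends only on $z$, one can first apply a bounded transformation to the labels. Theorem 1 then holds with $k$ equal to the generative exponent of Damian et al. (2024), if that exponent is at least 3. For binary labels the two exponents coincide.

### 3.3 Low-degree lower-bound

An estimator has *label degree* $D$ if it is a polynomial of degree at most $D$ in the labels, whose coefficients are arbitrary functions of all the inputs. This class contains the usual low-degree estimators. It also allows exact PCA, whitening, and any other processing of the inputs.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with binary labels and $\|f\|_\infty<1$. There are constants $C,C_*$ such that the following holds for all $D\ge1$ with $L_*:=(D\log N)^{C_*}\le N$. Rotate $(Q,w^*)$ by a uniformly random orthogonal matrix. Let $\hat w$ have label degree $D$ and use at most $n/L_*$ labels and $N/L_*$ inputs. Normalize it so that $\mathbb E\|\hat w\|_Q^2=1$. Then for all $t>0$,*
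$$\mathbb P\big(\langle\hat w,w^*\rangle_Q^2\ge t\,q_*(n,N)\big)\le\frac Ct+\frac1{\log N}.$$

**Remark 2.** A rotation-equivariant estimator performs equally well for all rotations, so for it the bound holds on each fixed instance. Failure at polylogarithmic degree is the customary evidence of computational hardness (Kunisky et al., 2022). It is not a proof against all polynomial-time algorithms.

**Remark 3 (effective dimension).** Define
$$\frac1{d_N}=\min_{\mathcal P}\sum_{B\in\mathcal P}\frac{\mu_B^2}{|B|}.$$
Then $q_*>n^{-1/k}$ if and only if $n>d_N^{k/2}$. Indeed, at $q=n^{-1/k}$ the stalling condition reads $\sum_B\min\{\mu_B,\mu_B^2/(q|B|)\}\le q$. It excludes any cluster with $\mu_B>q|B|$, so it is equivalent to $\sum_B\mu_B^2/|B|\le q^2$.

## 4 Proof Outline

### 4.1 Outline of Theorem 1

The first step shows that PCA reaches the resolution given by the clusters. For a suitable partition, each cluster $B$ is captured by a window containing about $|B|$ sample eigenvectors. No gap around $B$ is needed (Proposition 1).

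Suppose the current squared correlation is of order $q$ and $\Psi_N(nq^{k-1})\ge q$. Then some union of clusters has mass $p\gtrsim q$ and size about $p^2nq^{k-2}$ at most. A spectral step finds the signal in a space of that size. We double $q$ and repeat.

### 4.2 Outline of Theorem 2

Let $q=q_*$. We reveal the clusters on which the signal is dense, whose total mass is at most $q$, and rotate each other cluster at random. By a curvature argument, the inputs leave these rotations widely spread.

Let $a$ be the posterior mean of $z$. In the Hermite expansion of $f(z)$ in the variable $z-a$, terms of degree at least two are too weak to detect. The linear term is detectable.

To remove it, we reveal $\Gamma=\sqrt\gamma\,z+\xi$ with $\xi$ standard Gaussian, and draw the label with mean $f(z)+c\,\xi$. The law of the data does not change. Given $\Gamma$, however, the mean is $f(z)-c\sqrt\gamma\,z$ plus a known quantity, so a suitable $c$ cancels the linear term.

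The hint moves $a$, which creates a new linear term. The condition $\Psi_N(nq^{k-1})\le q$ makes the new term smaller. After $\log N$ rounds it is negligible, and a conditional second moment completes the proof.

## 5 Examples

Throughout this section $N\ge d$.

**Targets of average alignment.** Suppose all $|\langle w^*,e_j\rangle|$ are equal, so that $\mu_j=\lambda_j/\operatorname{Tr}Q$. Eigenvalues in a cluster are within a factor 2, hence $d_N\asymp(\operatorname{Tr}Q)^2/\|Q\|_F^2$ for every $N$. The ratio in the CSQ bound of Braun, Minh and Imaizumi (2025) therefore governs the onset of learning for these targets, and extra unlabeled data do not move it.

**One preferred direction.** Take any spectrum and $\mu_j=p\,\mathbf 1_{j=i}+(1-p)/d$ with $p\le1/2$. Let $r$ be the size of the largest cluster containing $i$. Then
$$\Psi_N(s)\asymp\min(p,sp^2/r)+\min(1,s/d).$$
The recursion can stall near $n^{-1/k}$ or near $p$. Checking these two levels gives the threshold
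$$n^*=\min\Big\{d^{k/2},\ \max\big\{(r/p^2)^{k/2},\ d/p^{k-2}\big\}\Big\}.$$
That is, $q_*=1$ for $n\ge Cn^*$, and $q_*\le C\max(p,n^{-1/k})$ for $n\le cn^*$.

**Spiked covariance.** Let $Q=I+\kappa e_ie_i^\top$. Then $r=d$ if $\kappa\le c_0\sqrt{d/N}$, and $r=1$ if $\kappa\ge\sqrt{d/N}$. The threshold is $d^{k/2}$ in the first case and $d\min(\sqrt d,1/p)^{k-2}$ in the second.

**The cost of not knowing $Q$.** If $\lambda_j=2-j/d$, then $r\asymp1+d^2/N$. Take $k=3$ and $p=d^{-1/4}$. With $N\ge d^2$ inputs, the threshold is $d^{5/4}$ labels. With no unlabeled data ($N=n$), it is $d^{3/2}$, as for isotropic inputs. The SGD guarantee of Braun, Minh and Imaizumi (2025) is of order $d^2$ here.

## 6 Conclusion

Above the floor $n^{-1/k}$, one scalar recursion describes efficient learning of a SIM under any covariance. Several questions remain. We do not treat $k\le2$ or input budgets below Assumption 2, and the lower bound concerns noisy binary labels. Our method is also tuned to the profile. Some tuning appears unavoidable, since adapting to every profile includes learning a sparse index of unknown support, which has a higher statistical query threshold (Chen et al., 2026).

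## References

- G. Anderson, A. Guionnet, O. Zeitouni (2010). *An Introduction to Random Matrices*.
- E. Azar, B. Nadler (2024). Semi-supervised sparse Gaussian classification. arXiv:2409.03335.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu (2023). Learning in the presence of low-dimensional structure. *NeurIPS*.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.
- E. Bolthausen (2019). A Morita type proof of the replica-symmetric formula for SK.
- G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi (2025). Fast escape, slow convergence. arXiv:2511.18661.
- G. Braun, H. Q. Minh, M. Imaizumi (2025). Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642.
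- S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? arXiv:2606.15219.
- A. Damian, E. Nichani, R. Ge, J. Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
- A. Damian, L. Pillaud-Vivien, J. Lee, J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces.
- M. Eaton (1989). *Group Invariance Applications in Statistics*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- S. Hopkins, T. Schramm, J. Shi, D. Steurer (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC*.
- T. Jones-McCormick, A. Jagannath, S. Sen (2025). Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849.
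- O. Kallenberg, R. Sztencel (1991). Some dimension-free features of vector-valued martingales. *PTRF*.
- A. Knowles, J. Yin (2017). Anisotropic local laws for random matrices. *PTRF*.
- D. Kunisky, A. Wein, A. Bandeira (2022). Notes on computational hardness of hypothesis testing.
- O. Ledoit, S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *PTRF*.
- R. Liptser, A. Shiryaev (2001). *Statistics of Random Processes I*.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu (2023). Gradient-based feature learning under structured data. arXiv:2309.03843.
- R. O'Donnell (2014). *Analysis of Boolean Functions*.
- L. Pastur, M. Shcherbina (2011). *Eigenvalue Distribution of Large Random Matrices*.
- E. Richard, A. Montanari (2014). A statistical model for tensor PCA. *NeurIPS*.
- T. Schramm, A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.
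- J. Tropp (2016). The expected norm of a sum of independent random matrices. *High Dimensional Probability VII*.
- R. Wang (2026). Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634.

---

# Supplementary Material

Sections A and B collect the tools. Section C proves Theorem 2, and Section D proves Theorem 1.

## A Hermite polynomials

For $v\in[1/2,1]$ and $g\sim\mathcal N(0,1)$, let $\phi(a,v)=\mathbb Ef(a+\sqrt v g)$.

**Lemma 1.** *(a) Let $P$ be a polynomial of degree at most $k$, with homogeneous part $P_k$ of degree $k$. Then $\mathbb E[yP(x)]=\beta P_k(Qw^*)$.*

*(b) We have $\mathbb E[f(a+\sqrt vg)H_j(g)]=v^{j/2}\partial_a^j\phi(a,v)$. For $0\le j\le k$,*
$$|\partial_a^j\phi(a,v)|\le C\big(|a|+\sqrt{1-v}\big)^{k-j}.$$

*Proof.* (a) Write $x=zQw^*+x'$ with $x'$ independent of $z$. Then $\mathbb E[P(x)\mid z]$ is a polynomial in $z$ whose coefficient of $z^k$ is $P_k(Qw^*)$. Apply Assumption 1.

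(b) The identity follows by differentiating the Gaussian kernel, which also shows that each derivative of $\phi$ is bounded. We have $\partial_v\phi=\frac12\partial_a^2\phi$, and $\partial_a^j\phi(0,1)=0$ for $j<k$. Integrate along the segment from $(0,1)$ to $(a,v)$ and use downward induction on $j$. ∎

## B Technical lemmas

A random vector $r$ has *proxy* $M$ if $\mathbb Ee^{\langle h,r-\mathbb Er\rangle}\le e^{h^\top Mh/2}$ for all $h$. This implies $\operatorname{Cov}(r)\preceq M$. We use the following standard facts.

**(F1)** (Davidson and Szarek, 2001; Halko et al., 2011, §10.) Let $G$ be $n\times b$ with standard Gaussian entries, and let $A$ be fixed. Each of the bounds
$$\|GA\|\le(\sqrt n+t)\|A\|+\|A\|_F,\qquad \|G^\top G-nI\|\le2\sqrt n(\sqrt b+t)+(\sqrt b+t)^2$$
fails with probability at most $2e^{-t^2/2}$. If $b\le n/4$ and $n\ge8$, then $\mathbb P(s_{\min}(G)\le\sqrt n/(6t))\le t^{-n/2}$ for $t\ge1$.

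**(F2)** (O'Donnell, 2014, Chapters 9–11.) Let $P$ be a polynomial of degree $s$ in Gaussian variables, or in independent signs with means in $[-1/2,1/2]$. Then $\|P\|_{L^p}\le(4p)^{s/2}\|P\|_{L^2}$ for $p\ge2$. Minkowski's inequality extends this to vector-valued $P$.

**(F3)** (Tropp, 2016.) For i.i.d. centered symmetric $r\times r$ matrices $S_t$,
$$\mathbb E\Big\|\sum_{t\le n}S_t\Big\|\le C\sqrt{n\|\mathbb ES_1^2\|\log2r}+C\big(\mathbb E\max_t\|S_t\|^2\big)^{1/2}\log 2r.$$

**(F4)** (Anderson et al., 2010, §4.4.2.) With the Frobenius metric, $SO(b)$ has Ricci curvature $(b-2)/4$. Suppose $b\ge3$ and $\operatorname{Hess}U\succeq-(b-2)/8$. By the Bakry–Émery criterion, 1-Lipschitz functions have proxy $24/b$ under the law with density proportional to $e^{-U}$.

**(F5)** (Liptser and Shiryaev, 2001, Chapter 8; Kallenberg and Sztencel, 1991.) Let $Y_\tau=\tau\Theta+W_\tau$, where $W$ is a Brownian motion independent of the bounded vectors $(\Theta,\Upsilon)$. Then $\mathbb E[\Upsilon\mid Y_{\le\tau}]$ is a continuous martingale. The trace of its quadratic variation grows at rate $\|\operatorname{Cov}(\Upsilon,\Theta\mid Y_{\le\tau})\|_F^2$. The probability that it moves by more than $Ct\sqrt V$ while this trace grows by at most $V$ is at most $2e^{-t^2}$.

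**(F6)** (Eaton, 1989, Chapter 7.) For $s\le p-2$, the first $s$ rows $Z$ of a uniform orthonormal 2-frame in $\mathbb R^p$ have density proportional to $\det(I-Z^\top Z)^{(p-s-3)/2}$ on $\{\|Z\|<1\}$.

The next lemma compares a few coordinates of a random frame with independent Gaussians.

**Lemma 2.** *Let $Z$ be $\sqrt n$ times the first $s$ rows of a uniform 2-frame in $\mathbb R^{n-1}$ or $\mathbb R^n$. Let $R=A_0+A_1ZA_2$, with $A_1,A_2$ positive definite. Suppose that $v\in[1/2,1]$, that $n^{-1/2}\le\varsigma\le c/s$, and that*
$$\|A_0\|_F^2,\quad\|A_1^2-I\|,\quad\|A_2^2-vI\|\ \le\ \varsigma.$$
*Let $|g_t(r)|\le C(1+|r|)$, and let $\hat g_t(j)$ be the orthonormal Hermite coefficients of $g_t(\sqrt v\,\cdot)$. Then, with $\kappa=Cs\varsigma\le1$,*
$$\Big|\mathbb E\prod_{t\le s}g_t(R_{t1})g_t(R_{t2})\Big|\le C^s\prod_{t\le s}\sum_j\kappa^j\hat g_t(j)^2+(C\kappa^k)^s.$$

*Proof.* Let $\gamma$ be the law with i.i.d. $\mathcal N(0,v)$ entries, and let $h$ be the density of $R$ with respect to $\gamma$. By (F6), $h$ is proportional to $e^H$, where
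$$H(R)=\frac{n-O(s)}2\log\det\Big(I-\frac{Z^\top Z}n\Big)+\frac{\operatorname{Tr}R^\top R}{2v},\qquad Z=A_1^{-1}(R-A_0)A_2^{-1}.$$
On the complex ball $\|R\|_F\le\varsigma^{-1/2}$ we have $\|Z\|_F^2\le C/\varsigma\le C\sqrt n$. So $H$ is holomorphic there, and
$$|H|\le C\big(\|Z\|_F^4/n+s\|Z\|_F^2/n+|\operatorname{Tr}Z^\top Z-\operatorname{Tr}R^\top R/v|\big)\le C.$$
The real points of this ball have $\gamma$-measure at least $1/2$. Since $h$ is a density, $|h|\le C$ on the ball. By Cauchy's estimate, its homogeneous Taylor terms satisfy $|h_j(R)|\le C(\sqrt\varsigma\|R\|_F)^j$.

Let $\Phi$ be the product in the statement, so that $|\Phi|\le C^s(1+\|R\|_F/\sqrt s)^{2s}$. Split according to whether $\sqrt\varsigma\|R\|_F\le1/2$. This gives
$$\Big|\mathbb E\Phi-\sum_{j<2ks}\mathbb E_\gamma[\Phi h_j]\Big|\le Cs\,(\mathbb E+\mathbb E_\gamma)\Big[|\Phi|\,(2\sqrt\varsigma\|R\|_F)^{2ks}\Big]\le(C\kappa^k)^s.$$
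Here we used that, under both laws, $\|R\|_F$ has $L^p$ norm at most $C\sqrt{s+p}$.

For $j<2ks$, the polynomial $h_j$ has degree $j$ and $L^2(\gamma)$ norm at most $C\kappa^{j/2}$. Let $T$ multiply the Hermite component of degree $i$ by $\kappa^{i/2}$. The projection of $\Phi$ on degrees at most $j$ has norm at most $\kappa^{-j/2}\|T\Phi\|_{L^2}$. Hence
$$|\mathbb E_\gamma[\Phi h_j]|\le C\|T\Phi\|_{L^2}=C\prod_t\sum_i\kappa^i\hat g_t(i)^2.$$
Summing over $j$ proves the lemma. ∎

## C Proof of Theorem 2

### C.1 Setup

Let $\ell=D\log N$ and $L=\ell^{C_1}$, where $C_1$ is a large constant, and take $C_*=kC_1$. We write $Z\prec b$ if $|Z|\le\ell^Cb$ outside an exceptional event, with $C$ independent of $C_1$. Each tail bound below is applied at level $N^{-20D}$, and at most $N^5$ are used. The exceptional event therefore has probability at most $N^{-10D}$.

Let $q=q_*$, and fix a partition attaining $\Psi_N(nq^{k-1})\le q$. Call a cluster *hard* if $0<nq^{k-1}\mu_B<|B|$, and *easy* otherwise. Subscripts $H$ and $E$ denote the corresponding coordinates. The easy clusters have total mass at most $q$. By Assumption 2, there are at most $N$ hard clusters.

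Let $\Omega$ be the diagonal matrix on the hard coordinates that equals $\mu_B/|B|$ on $B$. Put $\sigma^2=q^{2-k}/n$. The stalling condition and $nq^k\ge1$ give
$$\operatorname{Tr}\Omega\le1,\qquad\|\Omega\|_F\le\sigma\le q,\qquad\|\Omega\|\le\sigma^2/q.\tag{C.1}$$

In this section $(Q,w^*)$ is the unrotated instance, with $Q$ diagonal. Let $O$ be block diagonal, with independent blocks:

- the identity on each easy cluster;
- a uniform sign times the identity on each hard cluster of size at most 2;
- a uniform element of $SO(|B|)$ on each other hard cluster.

A uniform rotation can be written $O_0O$, with $O_0$ uniform and independent of $O$. We reveal $O_0$ and undo it, so it suffices to treat the rotation $O$.

An estimator may ignore data, so we give it $N_0=\lfloor N/L\rfloor$ inputs. They are the rows of $X=GQ^{1/2}O^\top$, with $G$ standard Gaussian. The first $n_0$ are labeled, where $n_0$ is chosen below.

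Let $\bar Q$ be diagonal and equal to $\bar\lambda_B=\min_B\lambda_j$ on each cluster. It commutes with $O$, and $\bar Q\preceq OQO^\top\preceq2\bar Q$. Set
$$u=O\bar Q^{1/2}w^*,\qquad\tilde u=O\bar Q^{-1/2}Qw^*,\qquad F=\bar Q^{1/2}\hat w.$$
Both $\|u_B\|^2$ and $\|\tilde u_B\|^2$ are deterministic and at most $2\mu_B$. The inner product in the theorem is $\langle F,\tilde u\rangle$, and $\mathbb E\|F\|^2\le1$. By Markov's inequality, it suffices to construct an event $\mathcal E$, on an enlarged probability space, with
$$\mathbb P(\mathcal E)\ge1-1/\log N,\qquad\mathbb E[\mathbf 1_{\mathcal E}\langle F,\tilde u\rangle^2]\le Cq\,\mathbb E\|F\|^2.\tag{C.2}$$

The *main case* is $q\le1/L$. In that case $n\ge L^k$, and we take $n_0=\lfloor n/L\rfloor$. Since $k\ge3$,
$$n_0\ge L,\qquad n_0\sigma^2\ge1/2.\tag{C.3}$$
Let $J=\lceil\log_2N\rceil$, $\gamma_j=4^{-j}\sqrt L\,q^{k-1}$ and $\tau_j=\gamma_1+\dots+\gamma_j$. With independent Brownian motions $W$ in the hard coordinates and $W'$ in $\mathbb R^{n_0}$, define the hints
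$$Y_\tau=\tau S^{1/2}u_H+W_\tau,\qquad S=18\,(n_0I+\Omega^{-1}).$$
Let $\mathcal F_\tau$ be generated by $X$, $Y_{\le\tau}$ and $W'_{\le\tau}$, and write $\mathcal F=\mathcal F_{\tau_J}$. These σ-fields contain no labels.

If $q>1/L$, we take $n_0=\lfloor n/L^k\rfloor$ and use no hints, so $\tau_J=0$.

### C.2 The posterior of the rotation

**Lemma 3.** *Outside the exceptional event, for all $\tau\le\tau_J$, both $u_H$ and $\tilde u_H$ have proxy $C\Omega$ conditionally on $\mathcal F_\tau$. At $\tau=0$ their conditional means are zero.*

*Proof.* The blocks of $O$ are conditionally independent, because the likelihood factorizes. Blocks of size at most 2 are covered by Hoeffding's lemma.

Let $b=|B|\ge3$, and put $\delta=\delta(B)$, $\Lambda=Q_B/\bar\lambda_B$ and $\Sigma=X_B^\top X_B/\bar\lambda_B$. Let $s_B$ be the value of $S$ on $B$. Dropping terms that do not depend on $O_B$, the posterior density is proportional to $e^{-U}$ with
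$$U(O_B)=\tfrac12\operatorname{Tr}\big[(\Sigma-N_0I)O_B(\Lambda^{-1}-I)O_B^\top\big]-\sqrt{s_B}\,\langle Y_{\tau,B},u_B\rangle.$$
Differentiate twice along a geodesic $O_Be^{tA}$ with $\|A\|_F=1$, and use $\|[M,A]\|_F\le2\|M\|$. This gives
$$\|\operatorname{Hess}U\|\le2\delta\|\Sigma-N_0I\|+\sqrt{2s_B\mu_B}\,\|Y_{\tau,B}\|.$$

By (F1), $\|\Sigma-N_0I\|\le C(\sqrt{\ell N_0b}+b+\ell+\delta N_0)$ with $C$ absolute. We have $\delta\le c_0$, $\delta\le\sqrt{b/N}$, $N_0\le N/L$ and $N\ge L$. So the first term is at most $C(c_0+\ell/\sqrt L)\,b$.

The second term vanishes when there are no hints. In the main case,
$$\tau_Js_B\mu_B/b\le18\sqrt L\,q^{k-1}(n_0\|\Omega\|+1)\le36/\sqrt L,$$
and $\sup_{\tau\le\tau_J}\|W_{\tau,B}\|\prec\sqrt{\tau_Jb}$. So the second term is $\prec L^{-1/4}b$.

For $c_0$ small and $C_1$ large, (F4) applies. The maps $O_B\mapsto\langle h,u_B\rangle$ and $O_B\mapsto\langle h,\tilde u_B\rangle$ are $\sqrt{2\mu_B}\|h\|$-Lipschitz, which gives the proxy.

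At $\tau=0$ the posterior is invariant under right multiplication by diagonal sign matrices of determinant one. These matrices average to zero, so the means vanish. On blocks of size at most 2, the sign remains uniform. ∎

**The case $q>1/L$.** Since $\|f\|_\infty<1$, conditioning on the labels multiplies the posterior density by at most $e^{Cn_0}$. For a unit vector $e$, Lemma 3 gives $\mathbb E[\exp(c\langle e,\tilde u_H\rangle^2/\|\Omega\|)\mid X]\le2$. By Jensen's inequality,
$$\mathbb E[\langle e,\tilde u_H\rangle^2\mid X,y]\le C(n_0+1)\|\Omega\|\le Cq,$$
because $n_0+1\le2nq^k$. Together with $\|\tilde u_E\|^2\le2q$, this proves (C.2). From now on we are in the main case.

### C.3 Motion of the posterior mean

Let $\tilde X$ consist of the labeled rows of $X\bar Q^{-1/2}$. The vector of latent projections is $z=\tilde Xu\in\mathbb R^{n_0}$. By Lemma 3 it has conditional proxy $CK$, where
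$$K=\tilde X_H\Omega\tilde X_H^\top\preceq2G_H\Omega G_H^\top$$
and $G$ is restricted to the labeled rows. We have $\mathbb E\|G_H\Omega G_H^\top\|_F^2=n_0(\operatorname{Tr}\Omega)^2+n_0(n_0+1)\|\Omega\|_F^2$. So (F1), (F2), (C.1) and (C.3) give
$$\operatorname{Tr}K\prec n_0,\qquad\|K\|_F\prec n_0\sigma,\qquad\|K\|\prec n_0\sigma^2/q.\tag{C.4}$$

For any random vectors, $\|\operatorname{Cov}(A,B)\|_F^2$ is at most $\|\operatorname{Cov}A\|_F\|\operatorname{Cov}B\|_F$, and also at most $\operatorname{Tr}(\operatorname{Cov}A)\|\operatorname{Cov}B\|$. Hence, if $\Upsilon$ has conditional proxy $CM$,
$$\|\operatorname{Cov}(\Upsilon,S^{1/2}u_H)\|_F^2=18n_0\|\operatorname{Cov}(\Upsilon,u_H)\|_F^2+18\|\operatorname{Cov}(\Upsilon,\Omega^{-1/2}u_H)\|_F^2\le C\big(n_0\sigma\|M\|_F+\operatorname{Tr}M\big).$$
This is $\prec n_0^2\sigma^2$ for $\Upsilon=z$, and at most $Cn_0\sigma^2$ for $\Upsilon=\tilde u$.

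Let $\bar z_j=\mathbb E[z\mid\mathcal F_{\tau_j}]$. The vector $\bar z_0=\tilde X_Eu_E$ has i.i.d. Gaussian entries of variance at most $q$. Since $\gamma_jn_0\sigma^2\le4^{-j}q/\sqrt L$, (F5) yields
$$\|\bar z_j-\bar z_{j-1}\|^2\prec4^{-j}n_0q,\qquad\|\bar z_j\|^2\prec n_0q,\qquad\|\mathbb E[\tilde u\mid\mathcal F]\|^2\le Cq,\tag{C.5}$$
the last also outside the exceptional event.

The posterior depends on $X$ only through $X^\top X$. The joint law of $(z,\bar z_0,\dots,\bar z_J)$ is therefore invariant under rotations of $\mathbb R^{n_0}$. So each coordinate of these vectors, or of their differences, is $\prec n_0^{-1/2}$ times the norm.

### C.4 Cancelling the linear term

Put $v_j=\max(1/2,\,1-\|\bar z_j\|^2/n_0)$, $a=\bar z_{J-1}$ and $v=v_{J-1}$. Define
$$g_t(r)=f(a_t+r)-\phi(a_t,v)-\partial_a\phi(a_t,v)\,r.$$

**Lemma 4.** *The labels can be coupled with the hints, without changing the law of $(X,O,y)$, so that the following holds. Given $(\mathcal F,O)$, the labels are independent with means $p_t$. There are $\mathcal F$-measurable $\tilde p_t\in[-1/2,1/2]$ such that, outside the exceptional event,*
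$$\Delta_t:=p_t-\tilde p_t=g_t(z_t-a_t)\qquad\text{for all }t\le n_0.$$

*Proof.* Let $A=\tilde X_HS^{-1/2}$. By (F1) with $t=\sqrt{n_0}$, we have $\|A\|\le\sqrt2\|G_HS^{-1/2}\|\le1$ outside the exceptional event. If $\|A\|>1$, replace $A$ by $0$. Define
$$\xi^j=\gamma_j^{-1/2}\Big[A(W_{\tau_j}-W_{\tau_{j-1}})+(I-AA^\top)^{1/2}(W'_{\tau_j}-W'_{\tau_{j-1}})\Big].$$
This is a standard Gaussian vector, independent of $(\mathcal F_{\tau_{j-1}},O)$.

Define $\Gamma^j$ by the same formula with $Y$ in place of $W$, plus $\sqrt{\gamma_j}\,\bar z_0$. It is $\mathcal F$-measurable. Outside the exceptional event,
$$\Gamma^j=\sqrt{\gamma_j}\,z+\xi^j.$$

Set $b^0_t=0$, $b_t^j=\partial_a\phi(\bar z_{j-1,t},v_{j-1})$ and $c^j_t=(b_t^j-b_t^{j-1})/\sqrt{\gamma_j}$. Then $c^j$ is $\mathcal F_{\tau_{j-1}}$-measurable. Draw the labels independently with means
$$p_t=f(z_t)+\sum_{j\le J}[c_t^j\xi_t^j],$$
where $[\cdot]$ clips to the symmetric interval of radius $(1-\|f\|_\infty)/J$. Each clipped term is odd in $\xi_t^j$. Integrating out $\xi^J,\dots,\xi^1$ in this order gives $\mathbb E[\prod_{t\in T}y_t\mid X,O]=\prod_{t\in T}f(z_t)$ for every set $T$. So the law of the data is unchanged.

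By (C.5),
$$|\bar z_{j,t}|+\sqrt{1-v_j}\prec\sqrt q,\qquad|\bar z_{j,t}-\bar z_{j-1,t}|\prec2^{-j}\sqrt q,\qquad|v_j-v_{j-1}|\prec2^{-j}q.$$
Lemma 1(b) for the derivatives of orders 1, 2 and 3 then gives $b_t^j-b_t^{j-1}\prec2^{-j}q^{(k-1)/2}$. Hence $c_t^j\prec L^{-1/4}$, and no clipping occurs outside the exceptional event. There, by telescoping,
$$p_t=f(z_t)-b_t^Jz_t+\sum_jc_t^j\Gamma_t^j.$$
Let $\tilde p_t$ be $\phi(a_t,v)-b_t^Ja_t+\sum_jc_t^j\Gamma_t^j$, clipped to $[-1/2,1/2]$. The unclipped quantity is $\prec L^{-1/4}$, so this clipping is also inactive. Subtracting proves the lemma. ∎

### C.5 The second moment

Let $O'$ be a conditionally independent copy of $O$ given $\mathcal F$. Primes denote quantities computed from $(\mathcal F,O')$, which has the same law as $(\mathcal F,O)$. Write $\Delta_T=\prod_{t\in T}\Delta_t$.

**Lemma 5.** *Let $\Upsilon$ be either $1$ or $\tilde u\tilde u^\top/q$. For $1\le|T|=s\le2D$,*
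$$\mathbb E\big\|\mathbb E[\Upsilon\Delta_T\mid\mathcal F]\big\|_F^2=\mathbb E\big[\langle\Upsilon,\Upsilon'\rangle\Delta_T\Delta'_T\big]\le(\ell^C/n)^s.$$

*Proof.* Let $\rho,\rho'$ be independent centered vectors with proxy $M$. Then $\langle\rho,h\rangle^2\prec h^\top Mh$ for fixed $h$. Diagonalizing $M$ and using Minkowski's inequality gives $\rho'^\top M\rho'\prec\|M\|_F^2$. Hence $\langle\rho,\rho'\rangle\prec\|M\|_F$.

Put $r=z-a$ and $r'=z'-a$. We apply these bounds at times $\tau_{J-1}$ and $\tau_J$, using (C.1), (C.4), (C.5) and $\|\bar z_J-a\|\prec N^{-1/2}$. We obtain
$$\frac{\langle r,a\rangle^2+\langle r',a\rangle^2}{\|a\|^2}\prec\frac{n_0\sigma^2}q,\qquad\langle r,r'\rangle\prec n_0\sigma,\qquad\langle\tilde u,\tilde u'\rangle\prec q.\tag{C.6}$$
In particular, $\langle r,a\rangle\prec n_0\sigma$. Since $z$ is standard Gaussian, (C.3) gives $\|z\|^2/n_0-1\prec\sigma$. Expanding $\|z\|^2=\|a+r\|^2$, we get
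$$\|r\|^2/n_0-v\prec\sigma,\qquad\|r'\|^2/n_0-v\prec\sigma.\tag{C.7}$$

Let $\mathcal G$ be generated by $\tilde X^\top\tilde X$, the unlabeled inputs, $Y$, $O$, $O'$ and $a$. It determines $\langle\Upsilon,\Upsilon'\rangle$ and the Gram matrix of $(a,r,r')$. Given $\mathcal G$, the law of $(r,r')$ is invariant under rotations that fix $a$.

Let $\mathcal A\in\mathcal G$ be the event on which (C.6), (C.7), $\|a\|^2\prec n_0q$ and $a_t^2\prec\|a\|^2/n_0$ for all $t$ hold. We restrict to $\mathcal A$ and replace $\Delta_t,\Delta_t'$ by $g_t(r_t),g_t(r'_t)$. This changes the integrand only on the exceptional event, where both versions are at most $q^{-2}(CN)^s$. The error is at most $(C/N)^s$.

Given $\mathcal G$, the rows of $(r,r')$ indexed by $T$ have the form $A_0+A_1ZA_2$ of Lemma 2, where:

- $A_0$ consists of those rows of the projections of $r,r'$ on $a$;
- $A_1^2=I-a_Ta_T^\top/\|a\|^2$;
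- $n_0A_2^2$ is the Gram matrix of the projections of $r,r'$ on $a^\perp$.

If $a=0$, no projection is needed. On $\mathcal A$, the hypotheses of Lemma 2 hold with $\varsigma=\ell^C\sigma$, by (C.3) and $\sigma^2/q\le\sigma\le1/L$.

By Lemma 1(b), $\hat g_t(0)=\hat g_t(1)=0$, and $\hat g_t(j)^2\le\ell^Cq^{k-j}$ for $2\le j<k$. Also $\sum_j\hat g_t(j)^2\le1$. Since $\kappa\le\ell^C\sigma$ and $\sigma\le q$,
$$\kappa^k+\sum_j\kappa^j\hat g_t(j)^2\le\ell^C\sigma^2q^{k-2}=\ell^C/n.$$
Finally, $|\langle\Upsilon,\Upsilon'\rangle|\le\ell^C$ on $\mathcal A$. Lemma 2 completes the proof. ∎

### C.6 From the second moment to estimation

Condition on $\mathcal F$. Let $\mathbb E_0$ denote expectation over independent labels with means $\tilde p_t$, and put $\chi_t=(y_t-\tilde p_t)/(1-\tilde p_t^2)$. Given $O$, the true labels have density $\prod_t(1+\Delta_t\chi_t)$ with respect to this law. Define
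$$M_s^\Upsilon=\sum_{|T|=s}\mathbb E[\Upsilon\Delta_T\mid\mathcal F]\prod_{t\in T}\chi_t.$$
By orthogonality, $\mathbb E_0\chi_t^2\le4/3$ and Lemma 5,
$$\mathbb E\,\mathbb E_0\|M^\Upsilon_s\|_F^2\le(\ell^Cn_0/n)^s\le(\ell^C/L)^s\qquad(1\le s\le2D).\tag{C.8}$$
Since $FF^\top$ has degree at most $2D$,
$$\mathbb E[\|F\|^2\mid\mathcal F]=\sum_{s=0}^{2D}\mathbb E_0\big[\|F\|^2M_s^1\big],\qquad\mathbb E[\langle F,\tilde u\rangle^2\mid\mathcal F]=q\sum_{s=0}^{2D}\mathbb E_0\big[F^\top M_s^{\tilde u\tilde u^\top/q}F\big].\tag{C.9}$$

Let $p=2D$, with conjugate exponent $p'$. Under $\mathbb E_0$, interpolation and (F2) give
$$\|F\|_{L^{2p'}}\le\|F\|_{L^2}^{1-1/D}\|F\|_{L^4}^{1/D}\le4\|F\|_{L^2}.$$
By Hölder's inequality and (F2) again,
$$\mathbb E_0\big[\|F\|^2\|M_s^\Upsilon\|_F\big]\le16\,(8D)^{s/2}\|M^\Upsilon_s\|_{L^2}\,\mathbb E_0\|F\|^2.$$

Let $\mathcal E\in\mathcal F$ be the event on which $\|\mathbb E[\tilde u\tilde u^\top\mid\mathcal F]\|\le Cq$ and, for both choices of $\Upsilon$,
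$$\sum_{s=1}^{2D}16\,(8D)^{s/2}\|M_s^\Upsilon\|_{L^2}\le1/2.$$
By Lemma 3, (C.1), (C.5), (C.8) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-1/\log N$ when $C_1$ is large. On $\mathcal E$, (C.9) gives
$$\mathbb E[\|F\|^2\mid\mathcal F]\ge\tfrac12\mathbb E_0\|F\|^2,\qquad\mathbb E[\langle F,\tilde u\rangle^2\mid\mathcal F]\le Cq\,\mathbb E_0\|F\|^2.$$
This proves (C.2) and Theorem 2. ∎

## D Proof of Theorem 1

We work in the eigenbasis of $Q$ and take $\epsilon$ below a small absolute constant. The notation $\tilde O$ hides factors $C_\epsilon(\log N)^C$. Lemmas 6 and 7 hold with failure probability $c/\log^2N$. Markov's inequality achieves this level at the cost of such factors.

### D.1 Localization of sample eigenvectors

**Proposition 1.** *Let $\hat Q=X^\top X/M$ be the sample covariance of $M$ inputs. Suppose that $1$ is an eigenvalue of $Q$, that $0<\eta\le\epsilon$, and that*
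$$\sum_j\frac{\lambda_j+\lambda_j^2}{(\lambda_j-1)^2+\eta^2}\le\epsilon M,\qquad\mathrm{df}(1)\log(1/\eta)\le\epsilon^3M.\tag{D.1}$$
*Then there is a deterministic $\rho$ such that the spectral projector $P$ of $\hat Q$ on $[\rho-\eta,\rho+\eta]$ satisfies*
$$\mathbb E\operatorname{rank}P\le M\eta^2,\qquad\mathbb E\|(I-P)e_i\|_Q^2\le C\epsilon\quad\text{whenever }|\lambda_i-1|\le\epsilon\eta.$$

*Proof.* The first condition implies $M\eta^2\ge1/\epsilon$.

*Step 1: comparing $Q$ with $\hat Q$.* Let $\Xi$ be the least number with $Q\preceq\Xi(\hat Q+I)$. Split the coordinates into those with $\lambda_j\ge1$ (subscript $+$) and the rest (subscript $-$). The number of the former and the trace of the latter are at most $\mathrm{df}(1)\le M/4$. For any $w$,
$$\|w\|_Q\le\|w_+\|_Q+\|w\|,\qquad s_{\min}(X_+Q_+^{-1/2})\,\|w_+\|_Q\le\|Xw\|+\|X_-\|\|w\|.$$
By (F1), $\mathbb P(\Xi>Ct^4)\le3t^{-M/2}$ for $t\ge2$. Therefore
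$$\mathbb E[\Xi^2\mathbf 1_{\Xi>C}]\le Ce^{-cM}.\tag{D.2}$$

*Step 2: choice of $\rho$.* For $\zeta=\rho+i\eta$ with $|\rho-1|\le2\epsilon$, set
$$R=(\hat Q-\zeta)^{-1},\qquad T=\hat QR=I+\zeta R,\qquad g=\tfrac1M\operatorname{Tr}T,\qquad\bar g=\mathbb Eg.$$
For $x\ge0$ we have $\frac x{|x-\zeta|}\le\frac x{1+x}\big(1+\frac3{|x-\zeta|}\big)$. By concavity, $\mathbb E\operatorname{Tr}\hat Q(I+\hat Q)^{-1}\le\mathrm{df}(1)$. So the average of $|\bar g|$ over $\rho$ in an interval of length $\epsilon$ is at most
$$C\,\mathrm{df}(1)\log(1/\eta)/(\epsilon M)<\epsilon.$$
Each of $[1-2\epsilon,1-\epsilon]$ and $[1+\epsilon,1+2\epsilon]$ thus contains a point where $|\bar g|<\epsilon$. By continuity, we can fix $\rho$ with $\rho=1-\operatorname{Re}\bar g$.

Let $\hat\lambda_a$ be the eigenvalues of $\hat Q$. Put
$$\hat\theta=\frac1M\sum_a\frac{\hat\lambda_a}{|\hat\lambda_a-\zeta|^2},\qquad\theta=\mathbb E\hat\theta=\frac{\operatorname{Im}\bar g}\eta.$$
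At most $M$ eigenvalues are nonzero. Hence $\hat\theta\le C\eta^{-2}\le CM$ and $\|T\|_F^2\le CM(1+\hat\theta)$.

*Step 3: the self-consistent equation.* Gaussian integration by parts gives $\mathbb ET_{jj}=\lambda_j\mathbb E[(1-g)R_{jj}-(TR)_{jj}/M]$. Equivalently,
$$D_j\,\mathbb ER_{jj}=1+\lambda_j\alpha_j,\tag{D.3}$$
where
$$D_j=\rho(\lambda_j-1)-i\eta(1+\lambda_j\theta),\qquad\alpha_j=\mathbb E\big[(g-\bar g)R_{jj}+(TR)_{jj}/M\big].$$
The Gaussian Poincaré inequality, the bound $(1+x)/|x-\zeta|^2\le C\eta^{-2}$ and (D.2) give
$$\operatorname{Var}g\le\frac{4|\zeta|^2}{M^3}\,\mathbb E\operatorname{Tr}(Q\hat Q|R|^4)\le\frac{C\,\mathbb E[\Xi\hat\theta]}{M^2\eta^2}\le\frac{C(1+\theta)}{M^2\eta^2}.$$
We have $\|R\|\le1/\eta$ and $\mathbb E[(g-\bar g)R_{jj}]=\zeta^{-1}\mathbb E[(g-\bar g)T_{jj}]$. It follows that
$$|\alpha_j|\le C\epsilon\sqrt{1+\theta},\qquad\sum_j|\alpha_j|^2\le\frac{C(1+\theta)}{M^2\eta^2}\,\mathbb E\|T\|_F^2\le C\epsilon(1+\theta)^2.$$

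*Step 4: bounding $\theta$.* A direct computation gives $\operatorname{Im}(\zeta/D_j)=\rho\eta(1+\theta)\lambda_j/|D_j|^2$. Also $|D_j|^2\ge\frac12((\lambda_j-1)^2+\eta^2)$. By (D.3), (D.1) and Cauchy–Schwarz,
$$\eta\theta=\frac1M\sum_j\operatorname{Im}\frac{\zeta(1+\lambda_j\alpha_j)}{D_j}\le C\epsilon(1+\theta)\big(\eta+M^{-1/2}\big)\le C\epsilon(1+\theta)\eta.$$
Hence $\theta\le C\epsilon$.

*Step 5: conclusion.* Each eigenvalue in the window contributes at least $1/(4\eta^2)$ to $M\hat\theta$. This gives the rank bound.

If $|\lambda_i-1|\le\epsilon\eta$, then $D_i=-i\eta(1+O(\epsilon))$. So (D.3) gives $\eta\,\mathbb E\operatorname{Im}R_{ii}\ge1-C\epsilon$. By the spectral decomposition, $\eta\operatorname{Im}R_{ii}\le1-\frac12(1-P_{ii})$. Thus $\mathbb EP_{ii}\ge1-C\epsilon$.

Let $Z=e_i^\top(I-P)(\hat Q+I)e_i$. Then
$$0\le Z\le\hat Q_{ii}+1-(1+\rho-\eta)P_{ii},$$
so $\mathbb EZ\le C\epsilon$ and $\mathbb EZ^2\le C$. Since $\|(I-P)e_i\|_Q^2\le\Xi Z$, (D.2) completes the proof. ∎

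### D.2 From clusters to subspaces

**Lemma 6.** *There is a partition into $N$-clusters with the following property. For every union $A$ of its clusters of positive mass, there are windows that turn $\tilde O(N)$ inputs into a subspace $V$ with*
$$\dim V=\tilde O(|A|),\qquad\max_{w\in V}m(w)^2\ge(1-C\epsilon)\mu_A.$$

*Proof.* Let $K=48/\epsilon^4$. For $i$ with $\mu_i>0$, define
$$\mathcal N_i(\delta)=\#\{j:|\log(\lambda_j/\lambda_i)|\le\delta\},\qquad\delta_i=\max\{\delta\le1:\mathcal N_i(\delta)\ge KN\delta^2\}.$$
Assumption 2 gives $\mathcal N_i(1)\le eN$. Hence $(KN)^{-1/2}\le\delta_i\le\epsilon^2/4$.

Go through the intervals $[\log\lambda_i-\delta_i,\log\lambda_i+\delta_i]$ in order of decreasing length, and keep each one that is disjoint from those already kept. For each kept interval, let $B_i$ contain the indices whose log-eigenvalue lies in it. Every remaining index of positive mass is within $2\delta_i$ of some kept center $\log\lambda_i$, and we add it to that $B_i$. All other indices are singletons. Then $\delta(B_i)\le4\delta_i$ and $|B_i|\ge KN\delta_i^2$, so $B_i$ is an $N$-cluster when $\epsilon^2\le c_0$.

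Rescale so that $\lambda_i=1$, and take $\eta=4\delta_i/\epsilon\le\epsilon$. Every $j\in B_i$ satisfies $|\lambda_j-1|\le\epsilon\eta$. In the sum in (D.1), the indices with $|\log\lambda_j|>1$ contribute at most $C\,\mathrm{df}(1)\le CN$. The other indices fall in $O(\log(KN))$ dyadic shells, and by the maximality of $\delta_i$ each shell contributes at most $CKN$. So Proposition 1 applies with $M=C_\epsilon N\log N$. It gives a projector $P_{B_i}$ of expected rank at most $C_\epsilon|B_i|\log N$.

Let $w_A^*$ be the restriction of $w^*$ to $A$, and set $\tilde w=\sum_{B\subset A}P_Bw^*_B$. The law of $\hat Q$ is invariant under conjugation by diagonal sign matrices. Cross terms between distinct coordinates therefore have mean zero, and
$$\mathbb E\|\tilde w-w_A^*\|_Q^2\le C\epsilon\mu_A.$$
Flipping the signs of all coordinates outside $A$ preserves this error and reverses the sign of $\langle\tilde w,w^*-w_A^*\rangle_Q$. So with probability at least $1/4$, the squared error is at most $C\epsilon\mu_A$ and this inner product is nonnegative. In that case $m(\tilde w)^2\ge(1-C\epsilon)\mu_A$.

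Take $C\log N$ independent batches, and let $V$ be the sum of the ranges of all their projectors $P_B$ with $B\subset A$. Markov's inequality bounds $\dim V$. ∎

### D.3 The spectral step

**Lemma 7.** *Let $V$ have dimension $r$, and let $a=\max_{w\in V}m(w)$. One can compute $\hat w\in V$ with $m(\hat w)^2\ge(1-C\epsilon)a^2$ from*

*(a) $\tilde O\big(r/(a^4m(w_0)^{2k-4})\big)$ labeled samples, given a vector $w_0$;*

*(b) $\tilde O\big((r/a^4)^{k/2}\big)$ labeled samples, with no initial vector.*

*Both claims assume that these sample sizes are polynomial in $N$.*

*Proof.* By (F1), $\tilde O(r)$ samples give linear coordinates $\xi$ for the projection of $x$ on $V$ with $\|\operatorname{Cov}\xi-I\|\le\epsilon$. Let $v=\mathbb E[z\xi]$, which is the value of $\xi$ at $x=Qw^*$. Since $a^2=v^\top(\operatorname{Cov}\xi)^{-1}v$, we have $\|v\|=(1+O(\epsilon))a$. It suffices to estimate the direction of $v$, up to sign, within $\epsilon$.

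Let $\psi$ be a polynomial of degree $k-2$ with top homogeneous part $\psi_{k-2}$. Its scale does not affect the method, so assume $\mathbb E\psi^2=1$. Put $\kappa=|\psi_{k-2}(Qw^*)|\le1$. By Lemma 1(a),
$$\mathbb E[y\psi\,\xi\xi^\top]=\pm\beta\kappa\,vv^\top.$$
By (F2), $\|\mathbb E[\psi^2\|\xi\|^2\xi\xi^\top]\|\le Cr$, and $\psi\|\xi\|^2$ has $L^p$ norm at most $Cp^{k/2}r$. By (F3), an average over $n_1\ge r$ samples has operator-norm error $\tilde O(\sqrt{r/n_1})$. So $n_1=\tilde O(r/(\kappa^2a^4))$ samples bring the leading eigenvector within $\epsilon$ of $\pm v/\|v\|$.

For (a), take $\psi\propto\langle w_0,x\rangle^{k-2}$, which has $\kappa\ge c|m(w_0)|^{k-2}$.

For (b), it suffices to find $\psi$ with $\kappa^{-2}=\tilde O\big((\sqrt r/a^2)^{k-2}\big)$. Draw one more sample $\xi_0$ and set $h=(\|\xi\|^2-\|\xi_0\|^2)/\sqrt r$. Given $\xi_0$, we have $\mathbb Eh^2=\tilde O(1)$ with the required probability. The top part of $h$ equals $\|v\|^2/\sqrt r$ at $Qw^*$. If $k$ is even, take $\psi\propto h^{(k-2)/2}$.

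If $k$ is odd, let $g$ be the average of $y\,h^{(k-1)/2}\xi$ over $n_1$ further samples. By Lemma 1(a), its mean is parallel to $v$ and has norm $b\asymp a^kr^{-(k-1)/4}$. Its covariance has norm $\tilde O(1/n_1)$. For a large enough $n_1=\tilde O((r/a^4)^{k/2})$, Chebyshev's inequality bounds its error along $v$ by $b/2$ and its total error by $b\,r^{1/4}$. Therefore
$$|\langle g,v\rangle|\ge\tfrac14r^{-1/4}\|g\|\|v\|,$$
and $\psi\propto h^{(k-3)/2}\langle g,\xi\rangle$ has the required $\kappa$. ∎

### D.4 Following the recursion

Use the partition of Lemma 6. Since $q_*>n^{-1/k}$, continuity gives $\Psi_N(nq^{k-1})\ge q$ for every $q\in[n^{-1/k},q_*]$. Fix such a $q$ and put $s=nq^{k-1}$.

For $t\in(0,1)$, let $A(t)$ be the union of the clusters with $s\mu_B/|B|>t$, and let $p(t)$ be its mass. Then
$$|A(t)|\le\frac{s\,p(t)}t,\qquad\int_0^1p(t)\,dt\ge\Psi_N(s)\ge q.$$
Let $\omega$ be the supremum of $t\,p(t)$ over those $t$ with $p(t)\ge(1-\epsilon)q$. Then
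$$\epsilon q\le\int_0^1\min(1,\omega/t)\,dt=\omega\big(1+\log(1/\omega)\big),$$
so $\omega\ge c_\epsilon q/\log N$. Hence some union $A$ of clusters satisfies
$$\mu_A\ge(1-\epsilon)q,\qquad|A|=\tilde O(\mu_A^2\,nq^{k-2}).$$
Lemma 6 turns it into a subspace whose dimension $r$ and best correlation $a$ satisfy
$$a^2\ge(1-C\epsilon)q,\qquad r/a^4=\tilde O(nq^{k-2}).\tag{D.4}$$

Let $V_i$ be this subspace for $q_i=\min(2^in^{-1/k},q_*)$. At stage 0, (D.4) gives $r/a^4=\tilde O(n^{2/k})$. By Lemma 7(b), $\tilde O(n)$ labels yield $m(\hat w_0)^2\ge(1-C\epsilon)q_0$.

At stage $i\ge1$ we have $m(\hat w_{i-1})^2\ge q_i/4$. By (D.4) and Lemma 7(a), $\tilde O(n)$ labels yield $m(\hat w_i)^2\ge(1-C\epsilon)q_i$. The losses do not accumulate, because each stage is compared only with its own subspace.

After $O(\log N)$ stages, $q_i=q_*$. A union bound over the stages and a rescaling of $\epsilon$ prove Theorem 1. ∎
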